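\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\ND}{\mathrm{ND}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Majority Voting Equilibrium\\ in Privacy-Preserving Data Collection with Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akbay, Wang and Zhang consider a market in which a data collector pays privacy-aware users for reports about a binary state, and each user sees noisy copies of her friends' signals. Their main theorem gives an equilibrium of a peer-prediction mechanism in a large population: a user reports her friends' majority when it is clear enough, and otherwise applies randomized response to her own signal. We give a short, self-contained proof. A one-line mixture reduces all strategies to these two kinds, and convexity in the posterior gives the thresholds. The peer-prediction payment then differs from an ideal payment by a constant and one conditional covariance, which we bound by symmetry. No central limit theorem or cycle count is needed. The proof covers all priors and noise levels, requires less sparsity, and gives an explicit error for every population size. An example shows that the error term, which the original statement leaves implicit, cannot be removed. Under additional conditions we also obtain an exact equilibrium.
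\end{abstract}

\section{Introduction}

People who sell personal data can protect themselves by adding noise to it. If they have also heard their friends' opinions, they have a second option: they can pass on what they heard and leave their own opinion out. Akbay, Wang and Zhang \cite{AWZ} determine how users choose between these options when a data collector rewards agreement with the majority. In this work, we give an elementary proof of their result.

\subsection{Data Collection and the Equilibrium Theorem}

The analysis in \cite{AWZ} has three steps. Lemma~1 there states that an equilibrium strategy is either a symmetric randomized response (SR) or non-disclosive (ND). Theorem~1 states that a majority voting profile $\sigma^*$ is a Bayesian-Nash equilibrium (BNE) when a genie tells the collector the true state. Theorem~2, the main result, states that $\sigma^*$ remains a BNE when the genie is replaced by the majority of the other users' reports. We keep these three numbers.

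Theorem~2 concerns large populations. Its proof treats a user's information as independent of the others' majority given the state, after arguing that this is a good approximation \cite[Appendix~E]{AWZ}. We prove the theorem in this sense and bound the error of the approximation. Read as an exact claim about $\sigma^*$ in a finite population, the statement is false (Proposition~\ref{prop:example}).

\subsection{Challenges}

There are two difficulties. First, the privacy cost is not convex in the reporting probabilities. The proof in \cite{AWZ} imports the solution of the resulting optimization problem from \cite{WYZ}, and then compares explicit utilities case by case. Second, reports are correlated even given the state. The distribution of their sum is obtained in \cite{AWZ} from a central limit theorem for dependence graphs \cite{Janson}. The limiting variance requires Poisson limits for short cycles \cite{Bollobas} and a uniform integrability argument. A sandwich argument then removes a user's neighborhood from the sum.

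\subsection{Relevant Work}

The model and the mechanisms below are those of \cite{AWZ}, and we know of no other proof of its main theorem. Without social learning, the dichotomy of strategies and the passage from a genie to a majority are due to Wang, Ying and Zhang \cite{WYZ}. A related phenomenon appears in \cite{CSV}.

Our ingredients have precedents. Constant reports and randomized responses are the extreme binary channels at a fixed privacy level \cite{KOV,HLM}, and a comparison of these extreme points is used for another problem in \cite{AMRP}. Our mixture is an explicit form of this fact that also accounts for the privacy cost and for non-participation. Convexity of Bayes decision regions is classical \cite{ABG}. Expected payments of covariance type are familiar in peer prediction \cite{DG,SAFP}. Bounding the influence of one player through an average over all players is in the spirit of \cite{AS}, and the Fourier bound on point probabilities is standard \cite{Esseen}. We prove what we need of each.

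\subsection{Summary of Main Results}

\begin{itemize}
\item One inequality proves the SR/ND dichotomy (Lemma~\ref{lem:two}). The thresholds follow because the utility of a fixed strategy is affine in the posterior (Theorem~\ref{thm:genie}).
\item Under peer prediction, a deviation from $\sigma^*$ gains at most an $O(\nu/\sqrt N)$ fraction of the largest reward, where $N$ is the number of users, $D$ is a user's degree and $\nu^2=\E[(D+1)^2]$ (Theorem~\ref{thm:main}). The only probabilistic inputs are a variance bound and the fact that tied votes are rare. The complete proof is in Appendices~\ref{app:two}--\ref{app:main}.
\item Two supplements, not used in that proof, address exactness. The gain from deviating can stay bounded away from zero when the rewards diverge (Proposition~\ref{prop:example}). When the majority is reliable, a small adjustment of the privacy levels generically gives an exact BNE (Theorem~\ref{thm:exact}).
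\end{itemize}

Sections~2 and~3 set up the game. Section~4 contains the main theorem, Section~5 the supplements, and Section~6 a remaining question.

\section{System Model}

\subsection{Signals and Social Graph}

The state $W\in\{0,1\}$ has prior $p_w=\Pr(W=w)>0$. There are $N\ge2$ users. Given $W$, their private signals $S_1,\dots,S_N$ are independent bits, each equal to $W$ with probability $\theta_0\in(1/2,1)$. Put $\lambda=2\theta_0-1$.

The users are the vertices of a random simple graph $\mathcal G$, independent of the state and the signals. For each of her $D_i$ friends $j$, user $i$ observes a copy $C_{ij}$ of $S_j$ that is flipped with probability $\alpha\in[0,1/2)$. All flips are independent. These \emph{group signals}, listed in uniformly random order, form a vector $C_i$ with sum $F_i$. Her \emph{type} is $T_i=(S_i,C_i)$. Given $W$ and $\mathcal G$, the entries of $T_i$ are independent, and each group signal equals $W$ with probability $\theta_1=\theta_0(1-\alpha)+(1-\theta_0)\alpha>1/2$.

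In \cite{AWZ}, $\mathcal G$ follows the configuration model with i.i.d.\ degrees, one of which may be redrawn to make the pairing possible. We use only two properties of that model:
\begin{enumerate}
\item[(G1)] The law of $\mathcal G$ is invariant under relabeling the users.
\item[(G2)] The degree sequence differs from an i.i.d.\ sequence in at most one entry.
\end{enumerate}
Let $\nu^2=\E[(D_1+1)^2]$. Our error bound vanishes when $\nu=o(\sqrt N)$. Assumption~1 of \cite{AWZ} is stronger, since it requires maximal degree $D_{\max}=o(N^{1/4})$ as well as a moment condition.

\subsection{Reporting Strategies and Payments}

User $i$ reports $X_i\in\{0,1,\bot\}$, where $\bot$ means that she does not participate. A strategy $\sigma_i$ assigns to each value $c$ of $C_i$ a \emph{channel}
\[
Q(x|s)=\Pr(X_i=x\mid S_i=s,\,C_i=c).
\]
Users randomize independently. A payment mechanism pays user $i$ an amount $R_i(\mathbf X)\ge0$ determined by the reports. As in the analysis of \cite{AWZ}, non-participants are paid nothing. A genie-aided mechanism may also use $W$.

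\subsection{Privacy Model}

The privacy level of a channel is
\[
\zeta(Q)=\max_{\mathcal F\subseteq\{0,1,\bot\},\ s\in\{0,1\}}\ \ln\frac{Q(\mathcal F|s)}{Q(\mathcal F|1-s)},
\]
with $0/0=1$. Using $Q$ costs $g(\zeta(Q))$, where $g$ is convex, continuously differentiable and strictly increasing, with $g(0)=0$. In particular, $g(\infty)=\infty$.

\section{Bayesian Game Formulation}

A user's utility is her expected payment minus her expected privacy cost.

\begin{definition}[BNE]
A strategy profile is a BNE if no user can raise her utility by changing only her own strategy.
\end{definition}

A user chooses her channel separately for each $c$. Hence her strategy is a best response exactly when, for each $c$ of positive probability, its channel maximizes her conditional utility $U(Q)$ given $C_i=c$.

\begin{definition}[ND and SR]
A channel is ND if $Q(\cdot|0)=Q(\cdot|1)$, that is, if $\zeta(Q)=0$. We write $\ND_x$ for the channel that always reports $x$. For $\xi\in\mathbb R$, the channel $\SR_\xi$ reports $s$ with probability $e^\xi/(1+e^\xi)$ and $1-s$ otherwise. Its privacy level is $|\xi|$.
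\end{definition}

\begin{lemma}\label{lem:two}
Fix a payment mechanism, the other users' strategies and $c$. For every channel, one of $\ND_0$, $\ND_1$ or the SR channels is at least as good. Every optimal channel is SR or ND.
\end{lemma}

The proof is in Appendix~\ref{app:two}.

\section{Payment Mechanisms and Their Equilibrium}

Fix a design parameter $Z>0$. Constants in $O(\cdot)$ depend only on $p_0,\theta_0,\alpha,g$ and $Z$.

\subsection{Users Facing a Genie}

The genie-aided mechanism $\mathbf R^{\mathrm g}$ pays user $i$ the amount $Z/p_w$ if $X_i=W=w$, and zero if $X_i\ne W$. Suppose that she has $d$ group signals with sum $f$. Her posterior $q=\Pr(W=1\mid C_i=c)$ satisfies
\begin{equation}\label{eq:posterior}
\frac{q}{1-q}=\frac{p_1}{p_0}\Big(\frac{\theta_1}{1-\theta_1}\Big)^{2f-d}.
\end{equation}
In either state, the output of $\SR_\xi$ equals $W$ with probability $(1+\lambda\tanh(\xi/2))/2$, whatever $c$ is. With $r_1=q/p_1$, $r_0=(1-q)/p_0$ and $z=Z(r_0+r_1)/2$, we therefore have
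\begin{equation}\label{eq:util}
U(\ND_x)=Zr_x,\qquad U(\SR_\xi)=z\big(1+\lambda\tanh(\xi/2)\big)-g(|\xi|).
\end{equation}

\begin{definition}[MV]
A majority voting (MV) strategy with thresholds $\tau_0,\tau_1\ge0$ uses $\ND_1$ if $f>d/2+\tau_1$, uses $\ND_0$ if $f<d/2-\tau_0$, and otherwise uses $\SR_\xi$ with a level $\xi=\xi(d,f)\ge0$.
\end{definition}

Capping the thresholds at $d/2$, as in \cite{AWZ}, gives the same strategy.

\begin{theorem}\label{thm:genie}
There is an MV strategy that maximizes each user's utility under $\mathbf R^{\mathrm g}$. Its thresholds and levels do not depend on $N$ or on the law of $\mathcal G$, and its levels depend on $(d,f)$ only through $f-d/2$. Thus the profile $\sigma^*$ in which all users play it is a BNE.
\end{theorem}

The proof is in Appendix~\ref{app:genie}. Note that $\sigma^*$ uses only finitely many privacy levels.

\subsection{Statistics of the Reported Data}

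The next two lemmas take the place of the central limit theorem. Their proofs are in Appendices~\ref{app:var} and~\ref{app:tie}.

\begin{lemma}\label{lem:var}
Suppose that each user $j$ computes a bit $V_j$ from her type, using a common rule and independent randomness. Then $\bar V=N^{-1}\sum_jV_j$ satisfies $\Var(\bar V\mid W=w)\le3\nu^2/N$ for $w=0,1$.
\end{lemma}

\begin{lemma}\label{lem:tie}
Under $\sigma^*$, the event $\mathcal A=\{\sum_jX_j=\lceil N/2\rceil\}$ satisfies $\Pr(\mathcal A\mid W=w)=O(\nu/\sqrt N)$ for $w=0,1$.
\end{lemma}

\subsection{The Peer-Prediction Mechanism}

Let $M_{-i}=1$ if a strict majority of the participants other than $i$ report $1$, and let $M_{-i}=0$ otherwise. The mechanism $\tilde{\mathbf R}$ of \cite{AWZ} pays nothing to a sole participant. Otherwise it pays participant $i$
\[
\tilde R_i=Z_1X_iM_{-i}+Z_0(1-X_i)(1-M_{-i}).
\]
The rewards are \emph{calibrated at} $\sigma^*$: with $\beta_w=\Pr_{\sigma^*}(M_{-i}=w\mid W=w)$,
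\begin{equation}\label{eq:rewards}
Z_0=Z\,\frac{p_1\beta_1+p_0(1-\beta_0)}{(\beta_0+\beta_1-1)p_0p_1},\qquad
Z_1=Z\,\frac{p_1(1-\beta_1)+p_0\beta_0}{(\beta_0+\beta_1-1)p_0p_1}.
\end{equation}
These formulas define a non-negative mechanism exactly when $\beta_0+\beta_1>1$, which is understood whenever we refer to $\tilde{\mathbf R}$.

\begin{theorem}\label{thm:main}
Consider $\tilde{\mathbf R}$, and let all users other than $i$ follow $\sigma^*$.
\begin{enumerate}
\item[(a)] In the large-population approximation of \cite{AWZ}, where $\Pr(M_{-i}=\cdot\mid T_i,W)$ is replaced by $\Pr(M_{-i}=\cdot\mid W)$, no deviation from $\sigma_i^*$ raises the utility of user $i$. That is, $\sigma^*$ is a BNE.
\item[(b)] Without any approximation, and for every $N\ge2$, a deviation raises her utility by at most
\[
(Z_0+Z_1)\cdot O(\nu/\sqrt N).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

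\subsection{A Closer Look at the Equilibrium: Two Special Cases}\label{sec:closer}

The parameters of $\sigma^*$ can be read from \eqref{eq:util}. A positive optimal level solves $g'(\xi)=2z\lambda e^\xi/(1+e^\xi)^2$. Let $\epsilon$ be the level at $f=d/2$, where $z=Z$. If $\epsilon>0$, then $Z=g'(\epsilon)(1+e^\epsilon)^2/(2\lambda e^\epsilon)$, which is the parametrization used in \cite{AWZ}.

The better constant report earns $z(1+t)$, where
\[
t=\frac{|r_1-r_0|}{r_1+r_0}=\tanh\Big(\Big|f-\frac d2\Big|\ln\frac{\theta_1}{1-\theta_1}\Big).
\]
So $\sigma^*$ uses SR exactly when
\begin{equation}\label{eq:h}
h:=\max_{\xi\ge0}\big[z\big(\lambda\tanh(\xi/2)-t\big)-g(\xi)\big]\ge0 .
\end{equation}
If $t\ge\lambda$, then $h<0$. If $0<t<\lambda$, then $h$ has the sign of $z-z^*(t)$, where
\begin{equation}\label{eq:zstar}
z^*(t)=\min_{\xi:\ \lambda\tanh(\xi/2)>t}\ \frac{g(\xi)}{\lambda\tanh(\xi/2)-t}>0 .
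\end{equation}
The minimum exists because the ratio diverges at both ends of its domain.

With \emph{noiseless group signals} ($\alpha=0$), we have $t\ge\lambda$ unless $f=d/2$, so SR is used only at ties. With \emph{equal priors}, $z=Z$ for all $c$. In both cases the choice between SR and ND depends only on $|f-d/2|$, and the SR level is always $\epsilon$. Given $W$, $D_j$ and a nonzero value of $|F_j-D_j/2|$, the friends' majority is correct with probability at least $\theta_1$. Hence
\begin{equation}\label{eq:margin}
a_w(d):=\Pr_{\sigma^*}(X_j=w\mid W=w,D_j=d)\ \ge\ \min\Big\{\theta_1,\frac{1+\lambda\tanh(\epsilon/2)}2\Big\}.
\end{equation}
If $\epsilon>0$ and $\nu=o(\sqrt N)$, then Lemma~\ref{lem:var} and Chebyshev's inequality give $\beta_w\to1$. Thus $Z_w\to Z/p_w$ in these two cases, and for large $N$ the bound in Theorem~\ref{thm:main}(b) is simply $O(\nu/\sqrt N)$.

\section{The Impact of a Finite Population}

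\subsection{Necessity of the Error Term}

With unequal priors, the two thresholds may differ. The majority can then be $0$ with high probability in both states, which makes $Z_1$ diverge. As a result, neither the error term in Theorem~\ref{thm:main}(b) nor its factor $Z_0+Z_1$ can be dropped.

\begin{proposition}\label{prop:example}
Let $p_1<p_0$, $\theta_0=0.6$ and $0<\alpha<1/2$, and let every user have exactly one friend. There are $Z>0$ and $\delta>0$ such that, for every $N\in\{6,10,14,\dots\}$, we have $\beta_0+\beta_1>1$, and a user can gain at least $\delta$ under $\tilde{\mathbf R}$ by deviating from $\sigma^*$.
\end{proposition}

The proof is in Appendix~\ref{app:example}. The example satisfies Assumption~1 of \cite{AWZ}.

\subsection{Exact Equilibria}

Put $\bar a_w=N^{-1}\sum_ja_w(D_j)$. We call the majority \emph{reliable} if, for some $\gamma>0$,
\[
\max_{w,d}\ \Pr(\bar a_w<1/2+\gamma\mid D_1=d)\to0\qquad(N\to\infty),
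\]
where $d$ ranges over the degrees of positive probability. By \eqref{eq:margin}, this holds in both special cases above if $\epsilon>0$. By the law of large numbers, it also holds for a fixed, finitely supported degree distribution with $\E[a_w(D)]>1/2$ for $w=0,1$.

\begin{theorem}\label{thm:exact}
Suppose that $D_{\max}=o(\sqrt N)$, that $\epsilon>0$, and that the majority is reliable. Suppose also that $Z$ lies outside a finite set determined by $p_0,\theta_0,\alpha$ and $g$. For every $\eta>0$ and all large $N$, there is an MV profile $\sigma$ that is an exact BNE of $\tilde{\mathbf R}$ calibrated at $\sigma$. It has the thresholds of $\sigma^*$, and its levels are within $\eta$ of those of $\sigma^*$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}.

\section{Conclusion and Future Work}

The equilibrium theorem of \cite{AWZ} follows from a mixture of channels, convexity in the posterior and a covariance bound. It does not need the limiting distribution of the reports. That distribution is also used in \cite{AWZ} to study payment against accuracy, which we have not revisited. We leave open for which parameters outside Theorem~\ref{thm:exact} some other MV profile is an exact equilibrium.

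\appendix

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

A channel with $\zeta(Q)=\infty$ has utility $-\infty$, so assume $\zeta(Q)<\infty$. Choose $x\in\{0,1\}$ to minimize $m=Q(x|0)+Q(x|1)$. Then $m\le1$.

Let $Q'$ report $x$ with probability $Q(x|s)/m$, and $1-x$ otherwise. Since $Q'(x|0)+Q'(x|1)=1$, this is an SR channel, and its level is $|\ln(Q(x|1)/Q(x|0))|\le\zeta(Q)$. (If $m=0$, take $Q'=\SR_0$.) The mixture
\[
m\,Q'+(1-m)\,\ND_{1-x}
\]
is just $Q$ with the report $\bot$ replaced by $1-x$, so it is paid at least as much as $Q$. Expected payment is linear in the channel, and therefore
\[
U(Q)\le m\,U(Q')+(1-m)\,U(\ND_{1-x})-(1-m)\,g(\zeta(Q)).
\]
This proves the first claim. If $Q$ is optimal, it also forces $(1-m)g(\zeta(Q))=0$. If $\zeta(Q)=0$, then $Q$ is ND. If $m=1$, the choice of $x$ leaves no mass for $\bot$, so $Q=Q'$ is SR. \qed

\section{Proof of Theorem \ref{thm:genie}}\label{app:genie}

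Regard \eqref{eq:util} as defined for all $q\in[0,1]$. A negative $\xi$ is worse than $-\xi$. On $[0,\infty)$, the function $\xi\mapsto U(\SR_\xi)$ is strictly concave and tends to $-\infty$. So there is a unique best level $\xi(q)\ge0$. Its utility $\varphi(q)$ is a maximum of affine functions of $q$ with bounded slopes, and hence is convex and continuous. By Lemma~\ref{lem:two}, the best of $\ND_0$, $\ND_1$ and $\SR_{\xi(q)}$ is optimal among all channels.

On $[p_1,1]$, the channel $\ND_1$ is at least as good as $\ND_0$. The convex function $\varphi(q)-Zq/p_1$ is non-negative at $q=p_1$, where $\SR_0$ earns $Z$. It is negative at $q=1$, since $\lambda<1$. So the set where it is negative is an interval $(q_1,1]$ with $p_1\le q_1<1$. Thus $\ND_1$ is optimal on $(q_1,1]$, and $\SR_{\xi(q)}$ is optimal on $[p_1,q_1]$. Exchanging the two states gives $0<q_0\le p_1$ such that $\ND_0$ is optimal on $[0,q_0)$ and $\SR_{\xi(q)}$ is optimal on $[q_0,p_1]$.

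By \eqref{eq:posterior}, $q$ is the image of $f-d/2$ under an increasing bijection $\mathbb R\to(0,1)$ that maps $0$ to $p_1$. Let $-\tau_0$ and $\tau_1$ be the preimages of $q_0$ and $q_1$. \qed

\section{Proof of Lemma \ref{lem:var}}\label{app:var}

Condition on $W=w$ throughout. Given $\mathcal G$, the bit $V_j$ depends only on the signals in the closed neighborhood of $j$ and on randomness belonging to $j$ alone. So $V_j$ and $V_k$ are independent unless these neighborhoods meet. At most $\sum_\ell(D_\ell+1)^2$ ordered pairs $(j,k)$ have neighborhoods that meet, and each has covariance at most $1/4$. Hence $\E[\Var(\sum_jV_j\mid\mathcal G)]\le N\nu^2/4$.

Moreover, $\E[\sum_jV_j\mid\mathcal G]=\sum_j\psi(D_j)$ for a function $\psi$ with values in $[0,1]$. By (G2), this is within $1$ of a sum of $N$ independent $[0,1]$-valued variables. Its variance is therefore at most $(\sqrt N/2+1)^2\le9N/4$. Add the two bounds and use $\nu\ge1$. \qed

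\section{Proof of Lemma \ref{lem:tie}}\label{app:tie}

The idea is that a tie needs many wrong reports, and hence many users who randomize.

Condition on $W=w$ and put $\gamma=(\theta_1-1/2)/2$. We may assume $N\ge1/\gamma$. Call a user \emph{misled} if a strict majority of her group signals differ from $w$. Complementing all these signals turns such an outcome into one in which she is not misled, and multiplies its probability by at least $\theta_1/(1-\theta_1)$. So she is misled with probability at most $1-\theta_1=1/2-2\gamma$. By Markov's inequality and Lemma~\ref{lem:var}, the number $L$ of misled users satisfies
\[
\Pr\big(L>(1/2-\gamma)N\big)\le\gamma^{-1}\sqrt{\Var(L/N)}=O(\nu/\sqrt N).
\]

Let $K$ be the number of users who play SR. A user who reports $1-w$ is misled or plays SR. On $\mathcal A$ there are at least $(N-1)/2$ such users. Hence $\mathcal A$ and $L\le(1/2-\gamma)N$ together imply $K\ge\gamma N-1/2\ge\gamma N/2$.

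Now condition on all the types, and suppose that $K\ge\gamma N/2$. Then $\sum_jX_j$ is a constant plus a sum of $K$ independent bits. Since $\sigma^*$ uses finitely many levels, each bit has variance at least a constant $v_0>0$. For $|y|\le\pi$, the characteristic function of such a bit has modulus at most $(1-4v_0\sin^2(y/2))^{1/2}\le e^{-2v_0y^2/\pi^2}$. By Fourier inversion, every value of the sum has probability at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2Kv_0y^2/\pi^2}\,dy\le\sqrt{\frac{\pi}{8Kv_0}}=O(1/\sqrt N).
\]
Adding the two displayed bounds proves the lemma. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:two}, it suffices to consider strategies $\sigma_i'$ that never report $\bot$. Let $V_i$ be the report of user $i$ under $\sigma_i'$, and let $X_1,\dots,X_N$ be the reports under $\sigma^*$.

\medskip\noindent\textbf{(I) Comparison with the genie.}
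Put $\Delta=\beta_0+\beta_1-1$ and $\Lambda=Z_0+Z_1$. Equation \eqref{eq:rewards} says that $Z_0=\Lambda\,\E[M_{-i}]$ and $\Lambda\Delta=Z/(p_0p_1)$. The two payments are therefore
\begin{align*}
\tilde R_i&=Z_0(1-M_{-i})+\Lambda\,V_i\,(M_{-i}-\E[M_{-i}]),\\
R_i^{\mathrm g}&=(Z/p_0)(1-W)+\Lambda\Delta\,V_i\,(W-p_1).
\end{align*}
Also $\E[M_{-i}\mid W]-\E[M_{-i}]=\Delta(W-p_1)$. Subtract and take expectations. The utilities $\tilde{\mathcal U}$ and $\mathcal U^{\mathrm g}$ under the two mechanisms then satisfy
\begin{equation}\label{eq:identity}
\tilde{\mathcal U}(\sigma_i')=\mathcal U^{\mathrm g}(\sigma_i')+\text{const}+\Lambda\sum_wp_w\Cov(V_i,M_{-i}\mid W=w),
\end{equation}
where the constant does not depend on $\sigma_i'$. By Theorem~\ref{thm:genie}, $\sigma_i^*$ maximizes $\mathcal U^{\mathrm g}$. In the approximation of part (a) the covariances vanish, which proves (a).

\medskip\noindent\textbf{(II) The covariance.}
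Condition on $W=w$. Let every user $j$ also compute, with fresh randomness, the bit $V_j$ that $\sigma_i'$ would produce from her type. Let $M$ be the indicator of $\sum_jX_j\ge\lceil N/2\rceil$. By (G1), $\Cov(V_j,M)$ is the same for all $j$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:var} give
\[
|\Cov(V_i,M)|=|\Cov(\bar V,M)|\le\tfrac12\sqrt{\Var(\bar V)}\le\nu/\sqrt N .
\]
Since $M_{-i}$ is the indicator of $\sum_{j\ne i}X_j\ge\lceil N/2\rceil$, the difference $M-M_{-i}$ is a bit that vanishes outside $\mathcal A$. By Lemma~\ref{lem:tie},
\[
|\Cov(V_i,M_{-i})|\le\nu/\sqrt N+\Pr(\mathcal A)=O(\nu/\sqrt N),
\]
uniformly in $\sigma_i'$. Applying \eqref{eq:identity} to $\sigma_i'$ and to $\sigma_i^*$ proves (b). \qed

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

\textbf{(I) The profile.}
For a user with one friend, $t=(1-2\alpha)\lambda\in(0,\lambda)$ and $z=Z/(2\Pr(C_i=c))$. Take $Z=z^*(t)$ from \eqref{eq:zstar}. Since $\Pr(C_i=1)<1/2$, the profile $\sigma^*$ uses $\ND_0$ at $c=0$ and $\SR_{\xi^*}$ at $c=1$. Here $\xi^*>0$, because $h>0$ at $c=1$.

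Thus each report is the product of the user's group signal and a randomized response to her own signal. We can couple the two states so that all signals and reports are at least as large under $W=1$ as under $W=0$. With positive probability the reports are then all $1$ in the first case and all $0$ in the second. Hence $\beta_1>1-\beta_0$.

Let user $i$ change her level at $c=1$ to $\xi>0$, and put $v=\tanh(\xi/2)$ and $v^*=\tanh(\xi^*/2)$. Her utility $\mathcal U^{\mathrm g}$ does not depend on $N$ and has zero derivative at $v=v^*$. We show that the last term of \eqref{eq:identity} is affine in $v$, with slope bounded below by a positive constant independent of $N$. A fixed small increase of $v$ then gains a fixed $\delta>0$.

\medskip\noindent\textbf{(II) The slope.}
Write $N=2n+2$, so that $n$ is even. Let $j$ be the friend of $i$, and let $Y$ be the sum of the remaining $2n$ reports. Then $M_{-i}=\mathbf 1\{Y>n\}+\mathbf 1\{Y=n\}X_j$. Given $W=w$, the sum $Y$ is independent of $(V_i,X_j)$, so
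\[
\Cov(V_i,M_{-i}\mid w)=\Pr(Y=n\mid w)\,\Cov(V_i,X_j\mid w).
\]
Put $\bar s=\E[S_i\mid w]$, $\bar c=\E[C_{ij}\mid w]$, $b(v)=1/2+v(\bar s-1/2)$ and $\kappa=\Cov(S_i,C_{ji}\mid w)>0$. The product $V_iX_j$ splits into two independent factors, one generated from $S_i$ and one from $S_j$. This gives
\[
\Cov(V_i,X_j\mid w)=\big(b(v)\bar c+v\kappa\big)\big(b(v^*)\bar c+v^*\kappa\big)-b(v)b(v^*)\bar c^{\,2}.
\]
This is affine in $v$, with slope $\kappa\bar c\,(1/2+v^*(2\bar s-1))+v^*\kappa^2$. The slope is positive in both states, because $|2\bar s-1|=0.2$.

\medskip\noindent\textbf{(III) The weight.}
It remains to bound $\Lambda\Pr(Y=n\mid W=1)$ from below. Given $W=1$, the variable $Y-n$ is a sum of $n$ i.i.d.\ steps, one for each pair of friends. Let $u_-,u_0,u_+$ be the probabilities of the steps $-1,0,1$. Each report has mean at most $\theta_0\theta_1<1/2$, so $\varrho=\sqrt{u_+/u_-}\in(0,1)$. Evaluating the generating function on the circle of radius $1/\varrho$ gives
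\[
\Pr(Y=n+k\mid W=1)=\frac{\varrho^k}{2\pi}\int_{-\pi}^{\pi}\big(u_0+2\sqrt{u_+u_-}\cos y\big)^n\cos(ky)\,dy .
\]
Since $n$ is even, this is at most $\varrho^k\Pr(Y=n\mid W=1)$. Consequently,
\[
\Delta\le\beta_1\le\Pr(Y\ge n\mid W=1)\le\frac{\Pr(Y=n\mid W=1)}{1-\varrho},
\]
and so $\Lambda\Pr(Y=n\mid W=1)\ge(1-\varrho)Z/(p_0p_1)$. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\textbf{(I) Strict preferences.}
In \eqref{eq:h}, we have $h<0$ for $t\ge\lambda$, and $h>0$ for $t=0$ because $\epsilon>0$. Only finitely many values of $f-d/2$ give $0<t<\lambda$. By \eqref{eq:zstar}, each of them has $h=0$ for exactly one $Z$. Exclude these values of $Z$.

Under the genie, the largest of $U(\ND_0)$, $U(\ND_1)$ and $\varphi(q)$ then strictly exceeds the other two at every possible posterior $q$. The gap is continuous in $q$. It is also positive at $0$ and $1$, the only accumulation points of the posteriors in \eqref{eq:posterior}. So it is bounded below by a constant $\delta_0>0$.

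\medskip\noindent\textbf{(II) Uniform convergence of payments.}
We may assume $\eta\le\gamma$. Let $\mathcal B$ be the set of symmetric MV profiles with the thresholds of $\sigma^*$ and with levels $\xi(d,f)\ge0$ within $\eta$ of those of $\sigma^*$. Only pairs $(d,f)$ of positive probability matter, so $\mathcal B$ is a finite-dimensional compact box.

Fix $\sigma\in\mathcal B$, and condition on $W=w$, on $T_i$, and on $\mathcal G$ with its ordered friend lists. The private signals remain independent. Conditioning on $T_i$ affects the laws of at most $(D_{\max}+1)^2$ reports, and changing a level by $\eta$ changes a probability by at most $\eta/4$. So the number of users $j\ne i$ who report $w$ has mean at least $N(\bar a_w-\eta/4)-(D_{\max}+1)^2$. As in Appendix~\ref{app:var}, its variance is at most $N(D_{\max}+1)^2/4$.

Given $D_i$, the graph is independent of $(T_i,W)$. Reliability and Chebyshev's inequality therefore give $\Pr_\sigma(M_{-i}\ne W\mid T_i,W)\to0$, uniformly in $\sigma$, $T_i$ and $W$. It follows that $\beta_w\to1$ and $Z_w\to Z/p_w$ for the mechanism calibrated at $\sigma$. Hence the expected payment of any channel given any $c$ is within $\delta_N$ of its value under the genie, where $\delta_N\to0$ does not depend on $\sigma$, $c$ or the channel.

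\medskip\noindent\textbf{(III) A fixed point.}
Against $\sigma$, the expected payment of $\SR_\xi$ given $c$ is affine in $\tanh(\xi/2)$. Its slope $b$ depends on $c$ only through $(d,f)$, is continuous in $\sigma$, and is within $\delta_N$ of $z\lambda$. For $b>0$, the maximizer of $b\tanh(\xi/2)-g(|\xi|)$ is unique, non-negative and continuous in $b$. Between the thresholds, $z\lambda$ takes finitely many positive values. So for large $N$, replacing each level of $\sigma$ by the best SR level against $\sigma$ defines a continuous map $\mathcal B\to\mathcal B$.

By Brouwer's theorem, a continuous map of a compact box into itself has a fixed point $\sigma$. Once $2\delta_N<\delta_0$, step (I) shows that $\sigma$ also makes the best choice among $\ND_0$, $\ND_1$ and the best SR channel, for every $c$. By Lemma~\ref{lem:two}, $\sigma$ is a BNE. \qed

\end{document}
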